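\documentclass[10pt]{scrartcl}
\usepackage[a4paper,margin=72pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Algorithm}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\Fd}{F^{\dagger}}
\newcommand{\Gt}{\widetilde G}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ER}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Optimal reconstruction of imperfectly-observed monotone functions when the accuracy of the observations is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent\textbf{Abstract:}
A monotone function is observed through a numerical routine that, at cost $q$, underestimates its value by at most $\omega(q)$. The function $\omega$ is unknown. Bonnet, Akian, Savin and Sullivan proved that an adaptive reconstruction converges in this setting, but gave no error rate. We construct a randomised algorithm that converges under weaker hypotheses and whose expected $L^p$ error at total cost $B$ is of order at most $\inf_q\{\omega(q)+pq/B\}$. For every $\omega$ and $p$ this is minimax optimal up to an absolute constant, even among methods that know $\omega$. For deterministic methods that do not know $\omega$, the optimal bound has $p+\log B$ in place of $p$. We also give pointwise and uniform bounds, and show that in the uniform norm randomisation cannot remove the logarithm.

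\smallskip\noindent\textbf{Keywords:}
adaptive approximation $\bullet$ monotone functions $\bullet$ multi-fidelity evaluation $\bullet$ randomised algorithms $\bullet$ uncertainty quantification

\smallskip\noindent\textbf{2020 Mathematics Subject Classification:}
41A25 $\bullet$ 65D15 $\bullet$ 65Y20 $\bullet$ 68W20
\end{abstract}

\section{Introduction}\label{sec:intro}

We study how accurately a non-decreasing function $\Fd$ can be recovered, for a given amount of computation, from approximate evaluations that always lie below it. A typical example is the envelope of a family of distribution functions,
\begin{equation}\label{eq:ouq}
\Fd(x)=\sup_{(g,\mu)\in\mathcal A}\P_{\Xi\sim\mu}[g(\Xi)\le x],
\end{equation}
which arises in optimal uncertainty quantification \citep{Owhadi}. An optimiser that is given effort $q$ finds a feasible pair $(g,\mu)$, and hence a value $G(x,q)\le\Fd(x)$. Its speed of convergence is seldom known, so it is unclear whether a budget should be spent on many cheap evaluations or on a few expensive ones.

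This problem was posed by \citet{Bonnet}. Their algorithm either bisects the largest rectangle spanned by two neighbouring observations or repeats the observation of lowest quality, according to an exchange rate set by the user. Their main result, Theorem~3.8, concerns strictly increasing, piecewise continuous targets. It gives convergence at points of continuity, and uniform convergence if the target is continuous. It assumes that $G(\cdot,q)\to\Fd$ uniformly, that each new observation is consistent with monotonicity, and that the lowest quality in the data tends to infinity. It does not bound the error in terms of the cost.

Our aim is to replace this theorem by an optimal quantitative one. We keep the observation model and the choice between refining and repeating, but change the rule that makes the choice. The resulting algorithm converges in the same senses for every non-decreasing target, provided only that $G$ converges pointwise. Suppose now that the target has unit range and that a call of cost $q$ errs by at most $\omega(q)$. At every sufficiently large total cost $B$, and without knowing $\omega$, the reconstruction $F_B$ satisfies
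\begin{equation}\label{eq:headline}
\E\norm{\Fd-F_B}_p\le C\inf_{1\le q\le B/700}\Bigl\{\omega(q)+\frac{pq}{B}\Bigr\},
\end{equation}
where $C$ is absolute (Theorem~\ref{thm:main}). Knowing $\omega$ would gain only a constant factor in the worst case. In particular, if $\omega(q)=q^{-\alpha}$ and $\alpha$ is known only to lie in some interval $[\alpha_1,\alpha_2]$ with $0<\alpha_1<\alpha_2$, our upper and lower bounds give the following optimal orders as $B\to\infty$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cc}
 & randomised methods & deterministic methods\\ \hline
$L^p$ error, monotone target & $(p/B)^{\alpha/(1+\alpha)}$ & $((p+\log B)/B)^{\alpha/(1+\alpha)}$\\
uniform error, monotone Lipschitz target & $(\log B/B)^{\alpha/(1+\alpha)}$ & $(\log B/B)^{\alpha/(1+\alpha)}$
\end{tabular}
\end{center}
A change of algorithm is necessary: the exchange-rate rule can be polynomially slower than \eqref{eq:headline}.

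The reason for \eqref{eq:headline} is that a reconstruction is cheaper to check than to build. Building a staircase of accuracy $1/n$ takes about $pn$ evaluations. If one of its values is too low, however, then monotonicity forces a whole stretch of the staircase to be too low, and about $n^{p/(p+1)}$ random evaluations detect an $L^p$ error much larger than $1/n$. This saving makes the costs of the checks summable over all resolutions.

For exact evaluations, worst-case results go back to \citet{Kiefer} and \citet{Novak}; the latter also showed that randomisation helps in integrating monotone functions. The closest later work is that of \citet{Gaillard}, who proved that greedy bisection certifies a given $L^p$ accuracy with a number of evaluations that is optimal for each target up to logarithmic factors. Their bounds adapt to the target, whereas ours are worst-case, but they require exact values. Evaluations of variable cost have mostly been studied in optimisation. \citet{Montbrun} assume that their accuracy is known, while \citet{Li} and \citet{Fiegel} adapt to an unknown accuracy and lose logarithmic factors. We know of no earlier bound of the form \eqref{eq:headline}.

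Section~\ref{sec:setup} fixes the model. Section~\ref{sec:algo} gives the algorithm and proves the upper bounds. Section~\ref{sec:tests} proves the lower bounds on explicit test cases. Section~\ref{sec:ouq} returns to \eqref{eq:ouq}, and Section~\ref{sec:end} lists limitations and open questions.

\section{Notation and problem description}\label{sec:setup}

After an affine change of variable, the target is a non-decreasing function $\Fd\colon[0,1]\to\R$. As in \citet{Bonnet} it is non-constant, so that
\[
V:=\Fd(1)-\Fd(0)>0.
\]
We fix a real number $p\ge1$ and write $\norm{\cdot}_p$ for the norm of $L^p(0,1)$. Logarithms are natural unless a base is shown, $z_+=\max\{z,0\}$, and $C$ denotes absolute constants.

A \emph{call} at $x\in[0,1]$ with \emph{quality} $q\ge1$ costs $q$ and returns a real number $G(x,q)\le\Fd(x)$. Measuring quality by cost is a choice of parametrisation: the routine is run with the best settings that $q$ pays for. Repeated calls need not agree. An answer may be random and may depend on the whole past, even adversarially. We require only that each random number drawn by the algorithm be independent of everything that happened before it was drawn.

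\begin{Definition}
An \emph{error bound} for the routine is a non-increasing function $\omega\colon[1,\infty)\to[0,\infty]$ such that every call satisfies $\Fd(x)-G(x,q)\le\omega(q)$.
\end{Definition}

The uniform convergence assumed by \citet{Bonnet} amounts to the existence of an error bound that tends to zero. Our algorithm is given neither $\omega$ nor $V$.

The reconstruction at cost $B$ is the best lower bound that the observations imply:
\begin{equation}\label{eq:envelope}
F_B(x):=\max\{G(x',q):\ x'\le x,\text{ the call was completed within total cost }B\}.
\end{equation}
It is non-decreasing in both $x$ and $B$, and $F_B\le\Fd$. In particular, further calls never increase the error. For consistent data, $F_B$ is the piecewise constant interpolant of \citet{Bonnet}. For $B\ge700$ and $\lambda\ge1$ we compare its error with
\begin{equation}\label{eq:R}
R_\lambda(B):=\inf_{1\le q\le B/700}\Bigl\{\omega(q)+\frac{\lambda Vq}{B}\Bigr\}.
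\end{equation}

\section{Reconstruction algorithms}\label{sec:algo}

The algorithm builds a staircase from cheap calls and checks it with a few expensive ones. If the check succeeds, it doubles the resolution. If the check fails, it builds the staircase again at twice the quality.

\subsection{Algorithm}

The run is divided into stages $k=0,1,2,\dots$, and we write $T=2^k$. A stage begins by computing
\begin{equation}\label{eq:ends}
u=G(0,T),\qquad H=G(1,T)-u.
\end{equation}
If $H>0$, the two procedures below use the rescaled answers $\Gt=\min\{1,(G-u)/H\}$. The unscaled answers to all calls enter \eqref{eq:envelope}. The \emph{resolution} $n$ is always a power of two.

\medskip\noindent\textbf{Build$(n,q)$.}
Start with the nodes $(0,0)$ and $(1,1)$. Two consecutive nodes $(x,y)$ and $(x',y')$ form a \emph{cell} of width $w=x'-x$ and height $h=y'-y$. While some cell satisfies
\begin{equation}\label{eq:split}
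w>1/n\qquad\text{or}\qquad wh^p>n^{-p-1},
\end{equation}
split it by inserting at $z=(x+x')/2$ the value $\min\{y',\max\{y,\Gt(z,q)\}\}$. Return the nodes $(x_i,y_i)_{i=0}^I$, ordered from left to right.

\medskip
The clipping keeps the values $y_i$ non-decreasing. Thus $s_i:=x_i+y_i$, the length of the staircase up to node $i$, increases strictly from $0$ to $2$. For $s\in[0,2]$ put $\iota(s):=\max\{i:s_i\le s\}$.

\medskip\noindent\textbf{Check$(n,m,Q)$.}
Draw $m$ independent uniform points of $[0,2]$. For each such point $s$, make a new call at $x_{\iota(s)}$ with quality $Q$. Accept if all $m$ answers satisfy
\[
\Gt(x_{\iota(s)},Q)\le y_{\iota(s)}+1/n,
\]
and reject otherwise.

\begin{Algorithm}\label{alg}
Let $\sigma=1/(2p+2)$. For $k=0,1,2,\dots$ and $T=2^k$, do the following.
\begin{enumerate}
\item Compute $u$ and $H$ from \eqref{eq:ends}.
\item For each $j\in\{0,\dots,k\}$ such that $q_j:=T/((k+1)2^j)\ge1$, call the routine with quality $q_j$ at the points $i2^{-j}$, $0\le i<2^j$.
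\item If $H>0$, then for $n=1,2,4,\dots$, as long as $Q:=T/(pn)\ge1$:
\begin{enumerate}
\item set $m=\lceil\max\{n^{1-\sigma},\,pn/Q\}\rceil$;
\item run Build$(n,mQ/(pn))$ and then Check$(n,m,Q)$;
\item on rejection, double $m$ and return to (b); on acceptance, go to the next $n$.
\end{enumerate}
Abandon step 3 as soon as the next call would take the cost of this step above $160T$.
\end{enumerate}
\end{Algorithm}

All requested qualities are at least $1$. The three steps cost at most $2T$, $T$ and $160T$, so
\begin{equation}\label{eq:stagecost}
\text{stages $0,\dots,k$ together cost less than $326\cdot2^k$.}
\end{equation}

Several ingredients are borrowed. Step 2 spreads the budget over geometric trade-offs as in Hyperband \citep{Li}. Rule \eqref{eq:split} is threshold bisection in the manner of \citet{Birman}, applied to the generalised area of \citet{Gaillard}. Clipping between neighbouring values is a standard way to restore monotonicity \citep[see][]{Gergatsouli}. The check is in the spirit of the spot-checkers of \citet{Ergun} and of the comparison across scales of \citet{Lepskii}. What removes the logarithm here is sampling by arc length, together with matching the cost of each check to that of the build it examines.

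\subsection{Proof of convergence}

Fix a stage with $H>0$ and an error bound $\omega$, and put
\[
f:=\min\{1,(\Fd-u)/H\},\qquad \delta:=\omega/H.
\]
Then $f\colon[0,1]\to[0,1]$ is non-decreasing, and
\begin{equation}\label{eq:scaled}
f(0)\le\delta(T),\qquad f(1)=1,\qquad f(x)-\delta(q)\le\Gt(x,q)\le f(x).
\end{equation}
Given an output of Build, define $L=y_{i-1}$ and $U=y_i$ on $[x_{i-1},x_i)$. We call $e_i:=f(x_i)-y_i$ the \emph{deficit} of node $i$.

Four propositions precede the main theorem. The first two describe a single staircase, the third bounds the cost of step 3, and the fourth bounds its error.

\begin{Proposition}\label{prop:build}
Build$(n,q)$ makes at most $3pn$ calls, whatever the answers. Its output satisfies
\[
\norm{U-L}_p\le3/n\qquad\text{and}\qquad 0\le e_i\le\max\{\delta(q),\delta(T)\}\quad(0\le i\le I).
\]
Once these calls are complete, $F_B\ge u+HL$ on $[0,1)$.
\end{Proposition}

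\begin{proof}
Exactly $n-1$ cells of width greater than $1/n$ are split. Call the other cells \emph{narrow}. If a narrow cell of width $2^{-d}/n$ and height $h$ is split, then
\begin{equation}\label{eq:depth}
nh>2^{d/p}\ge1+\frac{d}{2p}\ge\frac{d+1}{2p}.
\end{equation}
Since $h\le1$, the depth $d$ is bounded and the procedure terminates.

Consider the narrow split cells that are minimal under inclusion. Their interiors are disjoint, and node values never change, so their heights sum to at most $1$. One of width $2^{-d}/n$ lies in exactly $d+1$ narrow split cells, itself included, and every narrow split cell contains a minimal one. By \eqref{eq:depth}, at most $2pn$ narrow cells are split. Hence there are at most $3pn$ calls, and $I\le(2p+1)n$. No final cell satisfies \eqref{eq:split}, so
\[
\norm{U-L}_p^p\le(2p+1)n^{-p}\le(3/n)^p.
\]

We show by induction over the insertions that $0\le e_i\le\delta(q)$ at every node other than $(0,0)$. This holds at $(1,1)$, while $0\le e_0\le\delta(T)$ by \eqref{eq:scaled}. A value $v$ inserted at $z$ between $(x,y)$ and $(x',y')$ satisfies
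\[
v\le\max\{y,\Gt(z,q)\}\le f(z),\qquad v\ge\min\{y',\Gt(z,q)\}\ge f(z)-\delta(q),
\]
because $y\le f(x)\le f(z)$ and $y'\ge f(x')-\delta(q)\ge f(z)-\delta(q)$.

Finally, $u\le F_B(0)$ and $u+H\Gt\le G$. The inequality $v\le\max\{y,\Gt(z,q)\}$ therefore gives, again by induction, $u+Hy_i\le F_B(x_i)$ for all $i<I$. The last claim follows since $F_B$ is non-decreasing.
\end{proof}

\begin{Proposition}\label{prop:geometry}
For an output of Build$(n,q)$, let $S:=\{s\in[0,2]:e_{\iota(s)}>2/n\}$ and let $\beta$ be the Lebesgue measure of $S$. Then
\begin{equation}\label{eq:stretch}
[s_i,\,s_i+e_i-2/n)\subset S\qquad\text{whenever } e_i>2/n,
\end{equation}
and
\[
\norm{f-L}_p\le\frac6n+2\beta^{1+1/p}.
\]
\end{Proposition}

\begin{proof}
The interval in \eqref{eq:stretch} lies in $[0,2]$ because $s_i+e_i=x_i+f(x_i)\le2$. Let $s$ belong to it and put $j=\iota(s)$. Then $j\ge i$ and $y_j\le s-x_j\le s-x_i=y_i+(s-s_i)$. Hence
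\[
e_j\ge f(x_i)-y_j\ge e_i-(s-s_i)>2/n,
\]
which proves \eqref{eq:stretch}. In particular, $e_i\le2/n+\beta$ for every $i$.

Let $Z$ be the union of the intervals $[x_{i-1},x_i)$ for which $e_i>3/n$. Each $(x_{i-1},x_i]$ lies in one of the intervals $((l-1)/n,l/n]$, $1\le l\le n$. If $K$ of the latter contain a node with deficit greater than $3/n$, then $|Z|\le K/n$. At least $K/2$ of these $K$ intervals have indices of the same parity; choose one such node in each. The chosen $x_i$, and therefore the chosen $s_i$, are more than $1/n$ apart. The corresponding intervals $[s_i,s_i+1/n)$ are disjoint, and they lie in $S$ by \eqref{eq:stretch}. Thus $\beta\ge K/(2n)$ and $|Z|\le2\beta$.

On $[x_{i-1},x_i)$ we have
\begin{equation}\label{eq:cell}
0\le f-L\le U-L+e_i,
\end{equation}
and $e_i\le3/n+\beta\mathbf 1_Z$ there. Proposition~\ref{prop:build} now gives $\norm{f-L}_p\le6/n+\beta(2\beta)^{1/p}$.
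\end{proof}

\begin{Definition}\label{def:aff}
A power of two $N\ge1$ is \emph{affordable} at stage $k$ if $q_*:=T/(pN)$ satisfies $q_*\ge1$ and $\omega(q_*)\le V/(2N)$.
\end{Definition}

The algorithm cannot tell which resolutions are affordable. It nevertheless completes all of them.

\begin{Proposition}\label{prop:cost}
If $N$ is affordable at stage $k$, then $V/2\le H\le3V/2$, and step 3 always accepts a staircase of resolution $N$ without exceeding its allowance of $160T$.
\end{Proposition}

\begin{proof}
Since $T\ge q_*$, we have $|H-V|\le\omega(T)\le V/(2N)\le V/2$. Consequently
\begin{equation}\label{eq:good}
\delta(q)\le1/N\qquad\text{for all }q\ge q_*.
\end{equation}
Run step 3 with no limit on its cost, and consider a resolution $n\le N$. By Proposition~\ref{prop:build}, one execution of (b) costs at most
\[
3pn\cdot\frac{mQ}{pn}+mQ=4mQ.
\]
If $m\ge pnq_*/Q$, the build has quality at least $q_*$. All deficits are then at most $1/N\le1/n$, and the check accepts because $\Gt\le f$. So the last value of $m$ is either its initial value or is less than $2pnq_*/Q$. Since $q_*\ge1$, in both cases it is at most $2(n^{1-\sigma}+pnq_*/Q)$. The successive values of $m$ sum to less than twice the last one. Resolution $n$ therefore costs at most
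\begin{equation}\label{eq:levelcost}
16\bigl(n^{1-\sigma}Q+pnq_*\bigr)=16T\Bigl(\frac{n^{-\sigma}}{p}+\frac nN\Bigr).
\end{equation}
As $n$ runs over $1,2,4,\dots,N$, we have $\sum n/N<2$ and
\[
\sum n^{-\sigma}\le\frac1{1-2^{-\sigma}}\le\frac2\sigma\le8p.
\]
The total cost up to acceptance at resolution $N$ is thus at most $160T$.
\end{proof}

Let $D_k$ denote the $L^p$ error of the reconstruction at the end of stage $k$.

\begin{Proposition}\label{prop:error}
If $N$ is affordable at stage $k$, then
\[
\E D_k\le\frac{23V}{N}\qquad\text{and}\qquad\P\Bigl[D_k>\frac{13V}{N}\Bigr]\le4N^{-\sigma}.
\]
\end{Proposition}

\begin{proof}
Put $\gamma=1+1/p\in(1,2]$, so that $1/\gamma=1-2\sigma$. Number the executions of (b) at resolution $N$ by $t=0,1,\dots$. Execution $t$, if it takes place, uses a deterministic number $m_t\ge2^tN^{1-\sigma}$ of sample points. Let $S_t$ and $\beta_t$ be the set and the measure that Proposition~\ref{prop:geometry} attaches to its staircase. By Proposition~\ref{prop:cost} exactly one of these staircases is accepted; write $\beta$ for its value of $\beta_t$.

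At this resolution $Q=q_*$. If a sample point $s$ lies in $S_t$, then \eqref{eq:good} gives
\[
\Gt(x_{\iota(s)},Q)\ge f(x_{\iota(s)})-1/N>y_{\iota(s)}+1/N,
\]
so the check rejects, whichever admissible answer the routine returns. The set $S_t$ is determined before the sample points are drawn. Conditionally on the history up to that draw, the probability of acceptance is therefore at most $(1-\beta_t/2)^{m_t}\le \exp(-m_t\beta_t/2)$. It follows that
\[
\E\beta^\gamma\le\sum_{t\ge0}\sup_{b\ge0}b^\gamma \exp(-m_tb/2)
=\sum_{t\ge0}\Bigl(\frac{2\gamma}{\mathrm e\, m_t}\Bigr)^{\gamma}
\le\frac{16}{\mathrm e^2}\sum_{t\ge0}\frac{2^{-t}}{N}\le\frac{4.4}{N}.
\]
Likewise, $\beta_t^\gamma>1/N$ implies $m_t\beta_t/2>2^{t-1}N^\sigma$. Using $\exp(-z)\le1/z$, we obtain
\[
\P[\beta^\gamma>1/N]\le\sum_{t\ge0}\exp(-2^{t-1}N^\sigma)\le4N^{-\sigma}.
\]

It remains to undo the scaling. We have $\Fd-u-Hf=(\Fd-u-H)_+\le\omega(T)\le V/(2N)$. Propositions~\ref{prop:build} and~\ref{prop:geometry}, applied to the accepted staircase, give
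\[
D_k\le\frac{V}{2N}+H\norm{f-L}_p\le V\Bigl(\frac{9.5}{N}+3\beta^\gamma\Bigr).
\]
Both claims follow.
\end{proof}

The qualitative part of the main theorem needs no error bound, only the following.

\begin{Assumption}\label{ass:point}
For each dyadic rational $x\in[0,1]$, the answers to any sequence of calls at $x$ whose qualities tend to infinity converge to $\Fd(x)$.
\end{Assumption}

\begin{Theorem}[Convergence and rates]\label{thm:main}
Let $\Fd$ be non-decreasing and non-constant. There is an absolute constant $C$ such that Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass:point}, $F_B(x)\to\Fd(x)$ as $B\to\infty$ at every dyadic rational and at every point where $\Fd$ is left-continuous. The convergence also holds in $L^r$ for all $1\le r<\infty$, and it is uniform if $\Fd$ is continuous.
\item[(ii)] If $\omega$ is an error bound, $B\ge700$ and $1\le q\le B/700$, then for all $x\in[0,1]$,
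\[
\Fd\Bigl(\bigl(x-Cq\tfrac{\log B}{B}\bigr)_+\Bigr)-\omega(q)\le F_B(x)\le\Fd(x).
\]
In particular, $\norm{\Fd-F_B}_\infty\le\omega(q)+C\ell q\log B/B$ if $\Fd$ is $\ell$-Lipschitz.
\item[(iii)] If $\omega$ is an error bound and $B\ge700$, then
\[
\E\norm{\Fd-F_B}_p\le C\,R_p(B).
\]
If moreover $\omega(q)\to0$ as $q\to\infty$, then almost surely $\norm{\Fd-F_B}_p\le C\,R_p(B)$ for all sufficiently large $B$.
\end{enumerate}
Parts (i) and (ii) hold for every outcome of the algorithm's random draws.
\end{Theorem}

\begin{proof}
(i) Step 1 or step 2 calls each dyadic rational at every sufficiently late stage, with qualities tending to infinity. This gives convergence at these points. For any $x$ and any dyadic $z\le x$, it follows that
\[
\Fd(z)\le\lim_{B\to\infty}F_B(x)\le\Fd(x),
\]
which gives convergence at points of left-continuity. The remaining points form a countable set, and dominated convergence gives convergence in $L^r$. Finally, for each $j$, monotonicity yields
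\[
\norm{\Fd-F_B}_\infty\le\max_{0\le i<2^j}(\Fd-F_B)(i2^{-j})+\max_{0\le i<2^j}\bigl(\Fd((i+1)2^{-j})-\Fd(i2^{-j})\bigr).
\]
If $\Fd$ is continuous, let $B\to\infty$ and then $j\to\infty$.

For the other two parts, choose $T=2^k$ with $B/700<T\le B/350$. By \eqref{eq:stagecost}, stage $k$ is complete at cost $B$. Fix $q$ with $1\le q\le B/700$, so that $q<T$.

(ii) Put $\Delta=2(k+1)q/T$, which is at most $1400\,q\log_2B/B$. If $(k+1)q\le T$, take the largest $j\ge0$ with $T/((k+1)2^j)\ge q$. Then $j\le k$ and $2^{-j}<\Delta$. So step 2 makes a call of quality at least $q$ at some point of $[(x-\Delta)_+,x]$. If $(k+1)q>T$, then $\Delta>1$ and the call at $0$ in step 1 has the same property. In both cases $F_B(x)\ge\Fd((x-\Delta)_+)-\omega(q)$.

(iii) We may assume $\omega(q)<\infty$. Put $\rho=\max\{2\omega(q)/V,\ pq/T\}$, so that
\begin{equation}\label{eq:rho}
V\rho\le700\bigl(\omega(q)+pVq/B\bigr).
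\end{equation}
If $\rho>1$, the call at $0$ alone gives $D_k\le V+\omega(q)\le2V\rho$. If $\rho\le1$, let $N$ be the power of two with $1/(2\rho)<N\le1/\rho$. Then $T/(pN)\ge q$ and $\omega(q)\le V/(2N)$, so $N$ is affordable. Proposition~\ref{prop:error} gives $\E D_k\le46V\rho$. Since $\norm{\Fd-F_B}_p\le D_k$, the first claim follows from \eqref{eq:rho} on taking the infimum over $q$.

Suppose now that $\omega(q)\to0$. Every power of two is then affordable from some stage onwards. Hence the largest affordable resolution $N_k$ is defined for large $k$, is non-decreasing, and tends to infinity. This sequence is deterministic. For each value $N$ that it takes, apply Proposition~\ref{prop:error} at the first stage where $N_k=N$. The probabilities $4N^{-\sigma}$ are summable over the powers of two. By the Borel--Cantelli lemma, almost surely $D_k\le13V/N_k$ at all but finitely many of these first stages. As $D_k$ is non-increasing, the same inequality holds at all sufficiently late stages. The preceding paragraph shows that $1/N_k\le2\rho$ if $\rho\le1$, and this is trivial if $\rho>1$. So $D_k\le26V\rho$ for every admissible $q$, and \eqref{eq:rho} completes the proof.
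\end{proof}

The random draws can be avoided at the price of an additive $\log B$ in the parameter of \eqref{eq:R}.

\begin{Proposition}[Deterministic variant]\label{prop:det}
Put $\lambda=p+k+1$ at stage $k$. In step 3, take $Q=T/(\lambda n)$, start from $m=\lceil\max\{2n,pn/Q\}\rceil$, and let Check use the points $2l/m$, $1\le l\le m$. The resulting deterministic algorithm satisfies parts (i) and (ii) of Theorem~\ref{thm:main}, and
\[
\norm{\Fd-F_B}_p\le C\,R_{p+\log B}(B)\qquad(B\ge700).
\]
\end{Proposition}

\begin{proof}
Parts (i) and (ii) use only steps 1 and 2 and \eqref{eq:stagecost}. For the last bound, use $q_*=T/(\lambda N)$ in Definition~\ref{def:aff}, and let $N$ be affordable. The argument for \eqref{eq:levelcost} bounds the cost of a resolution $n\le N$ by
\[
16(2nQ+pnq_*)=\frac{16T}{\lambda}\Bigl(2+\frac{pn}{N}\Bigr).
\]
There are at most $k+1$ such resolutions, so they cost at most $32T$ in all, and a staircase of resolution $N$ is accepted. As in Proposition~\ref{prop:error}, none of its check points lies in $S$. If some $e_i$ exceeded $3/N$, then $S$ would contain $[s_i,s_i+1/N]$ by \eqref{eq:stretch}. This interval contains a check point because $2/m\le1/N$. Hence all $e_i\le3/N$. By \eqref{eq:cell}, $\norm{f-L}_p\le6/N$, and so $D_k\le10V/N$. Conclude as in the first paragraph of the proof of part (iii), with $\rho=\max\{2\omega(q)/V,\lambda q/T\}$ and $\lambda\le p+\log_2B$.
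\end{proof}

\section{Test cases and lower bounds}\label{sec:tests}

We now show that these rates cannot be improved. A \emph{method with budget $B$} is any procedure, possibly adaptive and randomised, that spends at most $B$ on calls and returns a measurable function $\widehat F$. The output need not be monotone or lie below the target. All targets in this section satisfy $\Fd(0)=0$ and $\Fd(1)=1$, and all routines are fixed functions of $(x,q)$ with values in $[0,1]$.

\subsection{$\Fd$ is a continuous function}

The first family of test cases shows when ignorance of $\omega$ costs a logarithm. Its targets are strictly increasing and Lipschitz.

\begin{Proposition}\label{prop:lowerlog}
Let $0<\alpha_1<\alpha_2$, $\kappa=(1+\alpha_1)^{-1}-(1+\alpha_2)^{-1}$ and $B\ge3$. For every method with budget $B$ there are $\alpha\in[\alpha_1,\alpha_2]$, a continuous piecewise linear target with slopes in $[1/2,3/2]$, and a routine with error bound $q^{-\alpha}$, such that
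\[
\E\norm{\Fd-\widehat F}_\infty\ge\frac{\kappa}{160}\Bigl(\frac{\log B}{B}\Bigr)^{\alpha/(1+\alpha)}.
\]
If the method is deterministic, the same statement holds for $\norm{\Fd-\widehat F}_1$.
\end{Proposition}

\begin{proof}
Run the method on the identity function with exact answers, and let $\nu(t)$ be the expected number of calls of quality greater than $t$. Then $\int_0^\infty\nu(t)\,\mathrm dt\le B$. Put $M=B/\log B\ge\sqrt B$. The integral of $1/t$ over $[M^{1/(1+\alpha_2)},M^{1/(1+\alpha_1)}]$ equals $\kappa\log M\ge\frac\kappa2\log B$. Hence some $t$ in this interval satisfies $t\nu(t)\le2M/\kappa$. Write $t=M^{1/(1+\alpha)}$, and put
\[
\varepsilon=t^{-\alpha}=t/M=M^{-\alpha/(1+\alpha)},\qquad n=\lceil4/(\kappa\varepsilon)\rceil\le5/(\kappa\varepsilon).
\]
Then $\nu(t)\le n/2$.

For $1\le l\le n$ let $J_l=((l-1)/n,l/n)$ and $\phi_l(x)=\frac12\operatorname{dist}(x,\R\setminus J_l)$. This tent function has height $1/(4n)\le\varepsilon$ and integral $1/(8n^2)$. For $\Lambda\subset\{1,\dots,n\}$ define
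\[
\Fd_\Lambda(x)=x+\sum_{l\in\Lambda}\phi_l(x),\qquad
G_\Lambda(x,q)=\begin{cases}x&\text{if }q\le t,\\ \Fd_\Lambda(x)&\text{if }q>t.\end{cases}
\]
Each of these routines has error bound $q^{-\alpha}$, and $\Lambda=\varnothing$ gives the original run. Say that $J_l$ is \emph{visited} if that run makes a call in $J_l$ of quality greater than $t$. If no $J_l$ with $l\in\Lambda$ is visited, then, with the same random draws, the method returns the same output for $\Lambda$ as for $\varnothing$.

Since $\nu(t)\le n/2$, some $J_l$ is unvisited with probability at least $1/2$. On this event the uniform errors for $\Lambda=\{l\}$ and $\Lambda=\varnothing$ sum to at least $1/(4n)$. One of the two expected errors is thus at least $1/(16n)$.

If the method is deterministic, let $\Lambda$ index all the unvisited intervals. Then $|\Lambda|\ge n/2$ and $\norm{\Fd_\Lambda-\Fd_\varnothing}_1\ge1/(16n)$. One of the two $L^1$ errors is thus at least $1/(32n)\ge\kappa\varepsilon/160$.
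\end{proof}

For $\omega(q)=q^{-\alpha}$, $V=1$ and large $B$, take $q=(B/\lambda)^{1/(1+\alpha)}$ with $\lambda=p$, $p+\log B$ or $\log B$. Theorem~\ref{thm:main} and Proposition~\ref{prop:det} then give the upper bounds in the table of Section~\ref{sec:intro}. Proposition~\ref{prop:lowerlog} shows that each logarithm in that table is necessary. The dependence on $p$ is settled next.

\subsection{$\Fd$ is a discontinuous function}

\begin{Proposition}\label{prop:lower}
Let $\omega\colon[1,\infty)\to[0,\infty]$ be non-increasing, let $B\ge1$, and put
\[
r=\min\Bigl\{1,\ \inf_{q\ge1}\Bigl(\omega(q)+\frac{pq}{B}\Bigr)\Bigr\}.
\]
For every method with budget $B$, even one that depends on $\omega$ and $p$, there are a target and a routine with error bound $\omega$ such that $\E\norm{\Fd-\widehat F}_p\ge r/288$.
\end{Proposition}

\begin{proof}
We use a volume argument. Let $n=\lceil2/r\rceil\le3/r$. For $\theta\in(0,1)^n$ define
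\[
\Fd_\theta(x)=\frac1n\,\#\Bigl\{l:\frac{l-1+\theta_l}{n}\le x\Bigr\},\qquad
G_\theta(x,q)=\begin{cases}\lfloor nx\rfloor/n&\text{if }\omega(q)\ge1/n,\\ \Fd_\theta(x)&\text{if }\omega(q)<1/n.\end{cases}
\]
Since $\Fd_\theta(x)-\lfloor nx\rfloor/n\in\{0,1/n\}$, the function $\omega$ is an error bound. A call of the first kind has an answer that does not depend on $\theta$. A call of the second kind has at most two possible answers. It also has $\omega(q)<r/2$, and hence $q>rB/(2p)$, so there are fewer than $2p/r\le pn$ such calls. Once its random draws are fixed, the method therefore has at most $2^{pn}$ different outputs as $\theta$ varies.

We have $\norm{\Fd_\theta-\Fd_{\theta'}}_p^p=n^{-p-1}\sum_l|\theta_l-\theta'_l|$. If both targets are within $1/(48n)$ of the same output, then $\sum_l|\theta_l-\theta_l'|\le n24^{-p}$. The parameters that one output serves to this accuracy thus lie in an $\ell^1$ ball of volume
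\[
\frac{(2n\,24^{-p})^n}{n!}\le(2\mathrm e\,24^{-p})^n.
\]
All outputs together serve a set of volume at most $(2\mathrm e\,12^{-p})^n\le1/2$. The error, averaged over uniform $\theta$ and over the random draws, is therefore at least $1/(96n)\ge r/288$. Some $\theta$ has at least this expected error.
\end{proof}

For targets and routines of the kind considered in this section, the error of Algorithm~\ref{alg} is at most $1$. Also, $\omega(q)+pq/B>1/700$ whenever $q>B/700$, so $\min\{1,R_p(B)\}\le700r$. Theorem~\ref{thm:main}(iii) and Proposition~\ref{prop:lower} therefore match up to an absolute constant, for every $\omega$, every $p\ge1$ and every $B\ge700$.

\subsection{Comparison with a fixed exchange rate}

The algorithm of \citet{Bonnet} adds a point only if $q_-A\ge\ER$. Here $q_-$ is the lowest quality in the data, $A$ is the total area of the rectangles, and $\ER>0$ is the exchange rate. If its qualities are chosen by a deterministic rule, it is subject to the $L^1$ bound of Proposition~\ref{prop:lowerlog}.

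With quality measured by cost, it can lose more, however the qualities are chosen and however its repetitions are ended. Start it from the two endpoints, with $\Fd(x)=x$ and exact answers. It always bisects a widest cell, so with $J$ cells all widths are at most $2/J$, and $1/J\le A\le2/J$. A further split then requires every point to have quality at least $\ER J/2$, at a total cost of at least $\ER J^2/2$. At cost $B$ there are thus at most $1+\sqrt{2B/\ER}$ cells, and the $L^1$ error is
\[
\frac A2\ge\frac{1}{2+2\sqrt{2B/\ER}}.
\]
On the same input, Theorem~\ref{thm:main} with $p=1$ gives an expected error of order $1/B$. Exact answers satisfy every error bound, so the worst-case gap is polynomial for $\omega(q)=q^{-\alpha}$ whenever $\alpha>1$.

\section{Application to optimal uncertainty quantification}\label{sec:ouq}

Let $\Fd$ be given by \eqref{eq:ouq} and be non-constant on the interval of interest. Suppose that $\mathcal A$ is parametrised by $\theta\in[0,1]^d$, that $P_\theta$ is the corresponding distribution function, and that one evaluation of $P_\theta(x)$ costs one unit. A simple routine of cost at most $q$ divides the parameter cube into $\lfloor q^{1/d}\rfloor^d$ equal subcubes and maximises $P_\theta(x)$ over their centres. Every parameter is within distance $q^{-1/d}$ of a centre in the maximum norm.

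If $\theta\mapsto P_\theta(x)$ is lower semicontinuous for each dyadic $x$, then Assumption~\ref{ass:point} holds and Theorem~\ref{thm:main}(i) applies. This covers envelopes with flat parts, which occur as soon as the interval extends past a threshold where the probability reaches $1$. Such envelopes are not strictly increasing.

If moreover
\[
\sup_x|P_\theta(x)-P_{\theta'}(x)|\le K\norm{\theta-\theta'}_\infty^{s}
\]
for some $K>0$ and $s\in(0,1]$, then $\omega(q)=Kq^{-s/d}$ is an error bound. Taking $q=B^{d/(s+d)}$ in Theorem~\ref{thm:main}(iii) gives
\[
\norm{\Fd-F_B}_p=O\bigl(B^{-s/(s+d)}\bigr),
\]
both in expectation and almost surely. The algorithm uses neither $K$ nor $s$.

\section{Concluding remarks}\label{sec:end}

A monotone function can be reconstructed in $L^p$ from one-sided observations of unknown accuracy at the same worst-case rate as if the accuracy were known. Randomisation is necessary for this. In the uniform norm, a logarithmic loss is unavoidable for all methods.

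The constants in our proofs are large and have not been optimised, and we make no claim about performance at small budgets. The bounds involve the unknown $\omega$, so they do not supply a stopping rule. They also require $\omega$ to bound every error, which excludes unbounded noise such as the log-normal model in the experiments of \citet{Bonnet}. We leave open whether a moment bound on the errors suffices. A second question is how much an unknown $\omega$ costs when the benchmark is the target-dependent complexity of \citet{Gaillard} in place of the worst case.

\begin{thebibliography}{12}

\bibitem[Birman and Solomjak(1967)]{Birman}
M.~\v{S}. Birman and M.~Z. Solomjak.
Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$.
\emph{Math. USSR Sbornik}, 2(3):295--317, 1967.

\bibitem[Bonnet et~al.(2020)]{Bonnet}
L.~Bonnet, J.-L. Akian, \'E.~Savin, and T.~J. Sullivan.
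Adaptive reconstruction of imperfectly-observed monotone functions, with applications to uncertainty quantification, 2020.
arXiv:2007.05236.

\bibitem[de~Montbrun and Gerchinovitz(2023)]{Montbrun}
\'E.~de~Montbrun and S.~Gerchinovitz.
Certified multi-fidelity zeroth-order optimization, 2023.
arXiv:2308.00978.

\bibitem[Erg\"un et~al.(2000)]{Ergun}
F.~Erg\"un, S.~Kannan, S.~R. Kumar, R.~Rubinfeld, and M.~Viswanathan.
Spot-checkers.
\emph{J. Comput. System Sci.}, 60(3):717--751, 2000.

\bibitem[Fiegel et~al.(2020)]{Fiegel}
C.~Fiegel, V.~Gabillon, and M.~Valko.
Adaptive multi-fidelity optimization with fast learning rates.
In \emph{Proceedings of AISTATS}, 2020. arXiv:2604.16239.

\bibitem[Gaillard et~al.(2023)]{Gaillard}
P.~Gaillard, S.~Gerchinovitz, and \'E.~de~Montbrun.
Adaptive approximation of monotone functions, 2023.
arXiv:2309.07530.

\bibitem[Gergatsouli et~al.(2020)]{Gergatsouli}
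E.~Gergatsouli, B.~Lucier, and C.~Tzamos.
Black-box methods for restoring monotonicity, 2020.
arXiv:2003.09554.

\bibitem[Kiefer(1957)]{Kiefer}
J.~Kiefer.
Optimum sequential search and approximation methods under minimum regularity assumptions.
\emph{J. Soc. Indust. Appl. Math.}, 5(3):105--136, 1957.

\bibitem[Lepskii(1990)]{Lepskii}
O.~V. Lepskii.
On a problem of adaptive estimation in Gaussian white noise.
\emph{Theory Probab. Appl.}, 35(3):454--466, 1990.

\bibitem[Li et~al.(2018)]{Li}
L.~Li, K.~Jamieson, G.~DeSalvo, A.~Rostamizadeh, and A.~Talwalkar.
Hyperband: a novel bandit-based approach to hyperparameter optimization.
\emph{J. Mach. Learn. Res.}, 18(185):1--52, 2018.

\bibitem[Novak(1992)]{Novak}
E.~Novak.
Quadrature formulas for monotone functions.
\emph{Proc. Amer. Math. Soc.}, 115(1):59--68, 1992.

\bibitem[Owhadi et~al.(2013)]{Owhadi}
H.~Owhadi, C.~Scovel, T.~J. Sullivan, M.~McKerns, and M.~Ortiz.
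Optimal Uncertainty Quantification.
\emph{SIAM Rev.}, 55(2):271--345, 2013.

\end{thebibliography}

\end{document}
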